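# Signal Recovery Beyond Almost Periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bi-infinite signal is observed once, with independent Gaussian noise added to every coordinate. Lev, Peled and Peres (2015) proved that almost periodic signals can be recovered exactly. They left open the case of polynomial phase signals, the uniform limits of linear combinations of sequences $e^{2\pi i p(n)}$ with $p$ a real polynomial. We settle this problem in a stronger form: such a signal can be estimated from a finite window with an error that vanishes uniformly over the window. The proof adapts the survival tests that Devale, Devulapalli and Hanneke (2025) use for uniform mean estimation. We then construct one Borel decoder that recovers every distal signal, and hence every nilsequence. For this larger space, uniform estimation is impossible, and no Borel decoder based only on limiting averages succeeds. Finally, we prove that recovery is closed under countable unions, at the same noise level, provided the union is Borel and no two of its signals differ by a square-summable sequence.

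## 1 Introduction

Furstenberg (1967) proved that a bounded stationary signal of zero entropy can be filtered perfectly out of additive Gaussian noise. His filter depends on the law of the signal and succeeds on almost every path. Lev, Peled and Peres (2015) ask for a filter that succeeds on *every* signal in a given space $\mathcal X$. They say that $\mathcal X$ admits recovery if some Borel map $T$ satisfies

$$T(x+\xi)=x\quad\text{almost surely, for each }x\in\mathcal X, \tag{1}$$

where $\xi$ is a sequence of independent standard Gaussians. They prove (1) for almost periodic signals. For the larger space of polynomial phase signals, they indicate why recovery may be possible but leave it unproved (their Sections 1.6 and 8). We know of no later solution.

The difficulty is visible in the signals $e^{2\pi i\alpha n^2}$. For irrational $\alpha$, their correlations with all linear phases vanish. Two of them whose parameters differ by an irrational number are at $\ell_\infty$ distance $2$, so no countable list approximates them all. Moreover, averaging removes noise only at the price of mixing coordinates, whereas (1) asks for each coordinate exactly.

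Our starting point is the method of Devale, Devulapalli and Hanneke (2025) for estimating an infinite mean vector in $\ell_\infty$ from i.i.d. samples. They list candidates and compare each pair only at a coordinate that witnesses their disagreement. A good candidate eventually survives all comparisons, by concentration and the Borel–Cantelli lemma, and survivors at different resolutions are then combined.

We have only one sample, so a single coordinate cannot serve as a witness. Recurrence takes the place of repeated sampling: a disagreement at one coordinate reappears at many others.

### Our Contributions

- **Polynomial Phase Signals:** We give estimators whose largest error on the observed window tends to zero for every polynomial phase signal (Theorem 7). This resolves the problem of Lev, Peled and Peres.
- **Distal Signals:** One Borel decoder recovers all distal signals, on a single event of probability one (Theorem 10).
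- **Beyond Averages:** Distal signals cannot be estimated uniformly (Proposition 11), and no Borel function of limiting averages recovers them all (Theorem 12).
- **Closed under Unions:** A countable union of recoverable spaces, if Borel, is recoverable exactly when distinct signals in it are at infinite $\ell_2$ distance (Theorem 13).

## 2 Related Works

**Recovery of Infinite Signals.** The closest work is Lev, Peled and Peres (2015). Besides treating almost periodic signals, they observe that recovery requires

$$\sum_n|x_n-x'_n|^2=\infty\quad\text{for all distinct }x,x'\in\mathcal X, \tag{2}$$

and they prove that (2) suffices when $\mathcal X$ is countable. Theorems 7 and 10 extend their result on almost periodic signals, and Theorem 13 extends their result on countable spaces. Lalley (1999) studies the denoising of orbits of hyperbolic systems, where homoclinic pairs obstruct recovery from Gaussian noise.

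**Selection among Candidates.** The witness, the first survivor and the combination of resolutions in Section 4 follow Devale, Devulapalli and Hanneke (2025). Section 7 is modelled on their theorem on countable unions. Comparing candidates on sets where they disagree goes back to Yatracos (1985). Our rule for choosing the resolution is of the type introduced by Lepski (1990). Accepting a candidate whose residuals look like noise is the principle used by Davies and Kovac (2001).

**Distal Systems.** The algebra of distal signals was studied by Knapp (1967). Section 5 uses Furstenberg's disjointness theorem and a pointwise form of the mean distality of Ornstein and Weiss (2004). Beleznay and Foreman (1995) proved that the collection of distal flows is not Borel, which suggests that measurability in (1) is a real obstacle for this class. Theorem 12 confirms this by a direct construction.

### 2.1 Notation

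Signals are elements of $\Sigma=\mathbb C^{\mathbb Z}$, which carries the product topology and the shift $(Sx)_n=x_{n+1}$. The real and imaginary parts of the $\xi_n$ are independent $N(0,1)$ variables, and $\gamma$ is the law of $\xi$. The observation is $y=x+\xi$.

We write $e(t)=e^{2\pi it}$, $I_N=\{-N,\dots,N\}$ and $\|v\|_N=\max_{n\in I_N}|v_n|$. For a finite set $W$, $\operatorname{avg}_Wv$ is the average of $v$ over $W$. Densities of subsets of $\mathbb Z$ are taken along $I_N$. For bounded $x$, $M(x)$ is the closure of $\{S^nx:n\in\mathbb Z\}$, which is compact.

## 3 Definitions and Main Results

**Definition 1.** A space $\mathcal X\subset\Sigma$ **admits recovery** if (1) holds for some Borel $T:\Sigma\to\Sigma$. The recovery is **simultaneous** if one event of probability one works for all $x\in\mathcal X$.

**Definition 2.** A space $\mathcal X$ is **uniformly estimable** if there are Borel estimators $\hat x^N$, depending only on $(y_n)_{n\in I_N}$, such that $\|\hat x^N-x\|_N\to0$ in probability for every $x\in\mathcal X$.

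**Definition 3.** Let $G_s$ be the set of signals $\sum_{j=1}^sc_je(p_j(n))$, where $|c_j|\le s$ and each $p_j$ is a real polynomial of degree at most $s$. The space $\mathcal P$ of **polynomial phase signals** is the $\ell_\infty$ closure of $\bigcup_sG_s$.

**Definition 4.** A homeomorphism $R$ of a compact metric space is distal if $\inf_{n\in\mathbb Z}d(R^n\omega,R^n\omega')>0$ whenever $\omega\ne\omega'$. The space $\mathcal D$ of **distal signals** consists of all sequences $f(R^n\omega)$ with $R$ distal and $f$ continuous.

We use four classical facts.

**(F1)** Distality passes to countable products, subsystems, factors and circle extensions (Auslander, 1988). Consequently $\mathcal D$ is a shift-invariant algebra, closed under uniform limits and under applying continuous functions coordinatewise. Also $M(x)\subset\mathcal D$ for $x\in\mathcal D$. If $|x_n|=1$ for all $n$ and $(x_{n+1}/x_n)_n\in\mathcal D$, then $x\in\mathcal D$.

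**(F2)** For $x\in\mathcal D$, the system $M(x)$ is minimal (Auslander, 1988) and has zero topological entropy (Parry, 1968). In particular, each set $\{n:|x_n-x_m|<\varepsilon\}$ has bounded gaps.

**(F3)** If an i.i.d. process and a process of zero entropy are jointly stationary, then they are independent (Furstenberg, 1967).

**(F4)** If $\mathcal R\subset\Sigma\times\Sigma$ is Borel and each section $\mathcal R_y$ is $\sigma$-compact, then there is a Borel map $T$ with $T(y)\in\mathcal R_y$ whenever $\mathcal R_y\neq\emptyset$. This is the Arsenin–Kunugui theorem (Kechris, 1995, Theorem 18.18).

By (F1) and induction on the degree, $\mathcal P\subset\mathcal D$. Nilsequences also belong to $\mathcal D$, since translations of nilmanifolds are distal (Auslander, Green and Hahn, 1963).

**Main Results.**

- $\mathcal P$ is uniformly estimable and admits simultaneous recovery (Theorem 7).
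- $\mathcal D$ admits simultaneous recovery (Theorem 10).
- $\mathcal D$ is not uniformly estimable (Proposition 11), and no Borel decoder for it tolerates changes on sets of density zero (Theorem 12).
- Recovery is closed under countable unions that are Borel and satisfy (2) (Theorem 13).

## 4 Polynomial Phase Signals are Uniformly Estimable

We first show that every value of a signal in $G_s$ is nearly repeated on a fixed proportion of the window. It is important that the proportion does not depend on the signal, because our candidates change with $N$.

**Lemma 5.** For every $s$ and $\varepsilon>0$ there is an integer $Q$ such that, for all $N$, $h\in G_s$ and $m\in I_N$,

$$\#\{n\in I_N:|h_n-h_m|<\varepsilon\}\ge\lfloor N/Q\rfloor/Q .$$

*Proof.* Consider tuples $q=(q_1,\dots,q_s)$ of real polynomials of degree at most $s$ with $q_j(0)=0$. Put $F_q(n)=\sum_j|e(q_j(n))-1|$. This signal is distal and vanishes at $0$, so by (F2) some $n\ge1$ has $F_q(n)<\varepsilon/s$.

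With coefficients taken modulo $1$, the tuples form a compact torus. The open sets $\{q:F_q(n)<\varepsilon/s\}$, $n\ge1$, cover it. Hence there is $Q$ such that $n$ can always be chosen in $[1,Q]$.

Apply this to the tuples $q(d\,\cdot)$ for $d=1,\dots,\lfloor N/Q\rfloor$. Each $d$ has a multiple $kd\le N$, with $1\le k\le Q$, such that $F_q(kd)<\varepsilon/s$. A given integer arises from at most $Q$ values of $d$. Thus $F_q(n)<\varepsilon/s$ for at least $\lfloor N/Q\rfloor/Q$ integers $n\in[1,N]$.

Now let $h=\sum_jc_je(p_j)$. Choose a sign $\sigma$ such that $m+\sigma n\in I_N$ for $1\le n\le N$, and take $q_j(n)=p_j(m+\sigma n)-p_j(m)$. The lemma follows from $|h_{m+\sigma n}-h_m|\le sF_q(n)$. ∎

Next we list the candidates. Let $G_{s,N}\subset G_s$ be the finite set obtained by requiring the coefficients of each $p_j$ to be multiples of $N^{-s-1}$ in $[0,1)$, and the real and imaginary parts of each $c_j$ to be multiples of $1/N$. There is a constant $C_s$ such that, for $N\ge2$, we have $|G_{s,N}|\le N^{C_s}$ and every element of $G_s$ is within $C_s/N$ of $G_{s,N}$ in $\|\cdot\|_N$.

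Let $\mathcal C_N$ list the elements of $G_{1,N},G_{2,N},\dots,G_{s(N),N}$ in this order. Here $s(N)\le N$ is the largest value for which the list has length at most $\exp(N^{1/4})$. Then $s(N)\to\infty$.

> **Algorithm 1: First survivor $(y,N,\varepsilon)$**
>
> 1. For $g,g'\in\mathcal C_N$, put $h=g-g'$ and let $m$ be the least index in $I_N$ with $|h_m|=\|h\|_N$. Define the *witness set* $W(g,g')=\{n\in I_N:|h_n-h_m|<\varepsilon\}$.
> 2. Call a witness set *large* if it has at least $\sqrt N$ elements.
> 3. Say that $g$ *survives* if $|\operatorname{avg}_W(y-g)|\le2\varepsilon$ for every large set of the form $W=W(g,g')$.
> 4. Return the first survivor in $\mathcal C_N$, or $0$ if there is none.

A complicated candidate may survive merely because its witness sets are small. Taking the first survivor prevents this from doing harm: that survivor is no more complicated than a good approximation of $x$, so Lemma 5 applies to their difference.

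**Lemma 6.** With probability one, the following holds for all $x\in\mathcal P$ and $k\ge1$. For all sufficiently large $N$, the output $g$ of Algorithm 1 with $\varepsilon=2^{-k}$ satisfies $\|g-x\|_N\le6\varepsilon$.

*Proof.* Let $\eta_N$ be the maximum of $|\operatorname{avg}_W\xi|$ over the large witness sets at resolutions $2^{-1},\dots,2^{-N}$. These sets depend on neither $x$ nor $\xi$, and there are at most $N\exp(2N^{1/4})$ of them. Since $\mathbb P(|\operatorname{avg}_W\xi|>t)=\exp(-|W|t^2/2)$,

$$\mathbb P(\eta_N>N^{-1/16})\le N\exp\left(2N^{1/4}-\tfrac12N^{3/8}\right).$$

By the Borel–Cantelli lemma, $\eta_N\to0$ almost surely. We work on this event.

Fix $x$ and $k$, and choose $s$ such that some element of $G_s$ is within $\varepsilon/2$ of $x$ in $\ell_\infty$. For large $N$ we have $N\ge k$, $s(N)\ge s$ and $\eta_N\le\varepsilon$, and some $g^*\in G_{s,N}$ satisfies $\|g^*-x\|_N\le\varepsilon$. For every large witness set $W$,

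$$|\operatorname{avg}_W(y-g^*)|\le\varepsilon+\eta_N\le2\varepsilon. \tag{3}$$

So $g^*$ survives, and the first survivor $g$ belongs to $G_s$. Hence $h=g-g^*\in G_{2s}$.

By Lemma 5, $W=W(g,g^*)$ is large once $N$ exceeds a bound depending only on $s$ and $\varepsilon$. The survival of $g$ and (3) then give $|\operatorname{avg}_Wh|\le4\varepsilon$. By the definition of $W$, this average is within $\varepsilon$ of $h_m$. Therefore $\|h\|_N\le5\varepsilon$, and $\|g-x\|_N\le6\varepsilon$. ∎

The window size needed at each resolution depends on the unknown signal. We therefore run all resolutions and stop at the last one that is compatible with its predecessors.

> **Algorithm 2: Uniform estimate $(y,N)$**
>
> 1. For $k=1,\dots,N$, let $g^k$ be the output of Algorithm 1 with $\varepsilon=2^{-k}$.
> 2. Let $K\le N$ be the largest integer such that $\|g^i-g^j\|_N\le12\cdot2^{-i}$ for all $i\le j\le K$.
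> 3. Return $\hat x^N=g^K$.

**Theorem 7.** With probability one, Algorithm 2 satisfies $\|\hat x^N-x\|_N\to0$ for all $x\in\mathcal P$. In particular, $\mathcal P$ is uniformly estimable and admits simultaneous recovery.

*Proof.* Work on the event of Lemma 6, and fix $x$ and $k$. For large $N$, we have $\|g^i-x\|_N\le6\cdot2^{-i}$ for all $i\le k$. The triangle inequality gives $K\ge k$, and so

$$\|\hat x^N-x\|_N\le\|g^K-g^k\|_N+\|g^k-x\|_N\le18\cdot2^{-k}.$$

Since $k$ is arbitrary, the convergence follows. Each $\hat x^N$ is determined by finitely many Borel conditions on $y$. Thus $T(y)_n=\lim_N\hat x^N_n$, with value $0$ when the limit does not exist, is the required Borel decoder. ∎

## 5 All Distal Signals Admit Recovery

For general distal signals we have no list of candidates in advance. We obtain one from the data by first recovering the compact set $M(x)$. We then run a survival test on all of its points. The argument applies to the following class.

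**Definition 8.** A bounded signal $x$ is **mean-isolated** if $M(x)$ is minimal, has zero topological entropy, and

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N|x_n-z_n|^2>0\quad\text{for every }z\in M(x)\setminus\{x\}.$$

Every distal signal is mean-isolated. Indeed, $x-z$ is a nonzero distal signal by (F1), so by (F2) its modulus exceeds a positive constant on a set with bounded gaps.

For finitely supported $t\in(\mathbb Q+i\mathbb Q)^{\mathbb Z}$, let $\chi_t(z)=\exp(i\operatorname{Re}\sum_n\bar t_nz_n)$. Let $\mathcal T$ be the countable set of finite sums $P=\sum a_t\chi_t$ with $a_t\in\mathbb Q+i\mathbb Q$. It is closed under products and conjugation, and it separates points. Put $P^\sharp=\sum a_t\exp(\|t\|_2^2/2)\chi_t$, so that

$$\int P^\sharp(z+w)\,d\gamma(w)=P(z). \tag{4}$$

Enumerate the functions $\chi_t$, with repetitions allowed, as $\chi^1,\chi^2,\dots$ so that $\chi^j$ depends only on the coordinates in $I_j$. For an integer $C\ge1$, let $\mathcal K_C$ be the closed set of all $w\in\Sigma$ such that

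$$\left|\frac1N\sum_{n=1}^N\chi^j(S^nw)-\int\chi^j\,d\gamma\right|\le N^{-1/4}\quad\text{for all }N\ge C\text{ and }j\le\log N. \tag{5}$$

> **Algorithm 3: Distal decoder $(y)$**
>
> 1. For $P\in\mathcal T$, compute
> $$r_y(P)=\sup_{k\ge1}\ \limsup_{N\to\infty}\left|\frac1N\sum_{n=1}^N\big(|P|^{2k}\big)^\sharp(S^ny)\right|^{1/(2k)}.$$
> 2. Let $\widehat M(y)=\{z\in\Sigma:|P(z)|\le r_y(P)\text{ for all }P\in\mathcal T\}$.
> 3. Say that $z\in\widehat M(y)$ *survives* if $\|z\|_\infty\le C$ and $y-z\in\mathcal K_C$ for some $C$.
> 4. Return a survivor, if there is one.

Call $w\in\Sigma$ *generic* if the measures $\frac1N\sum_{n=1}^N\delta_{S^nw}$ converge weakly to $\gamma$. By the ergodic theorem, $\xi$ is generic almost surely.

**Lemma 9.** If $x$ is mean-isolated and $\xi$ is generic, then $\widehat M(x+\xi)=M(x)$.

*Proof.* Write $M=M(x)$. The measures $\frac1N\sum_{n=1}^N\delta_{(S^nx,S^n\xi)}$ are tight. Each limit point is shift-invariant, and its marginals are $\gamma$ and an invariant measure $\mu$ on $M$. Since $\mu$ has zero entropy, (F3) shows that the limit point is $\mu\otimes\gamma$.

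By (4), every limit point of the averages in Step 1 therefore has the form $\int|P|^{2k}d\mu$, and each such $\mu$ gives a limit point. Every $\mu$ has full support in $M$, by minimality. Letting $k\to\infty$, we obtain $r_y(P)=\max_M|P|$.

It follows that $M\subset\widehat M(y)$. If $z\notin M$, the Stone–Weierstrass theorem on $M\cup\{z\}$ gives $P\in\mathcal T$ with $|P(z)|>\max_M|P|$. Hence $z\notin\widehat M(y)$. ∎

**Theorem 10.** Algorithm 3 can be implemented by a Borel map $T$. With probability one, $T(x+\xi)=x$ for all mean-isolated $x$. In particular, $\mathcal D$ admits simultaneous recovery.

*Proof.* We first check measurability. The set of pairs $(y,z)$ such that $z$ survives is defined by countably many Borel conditions. For fixed $y$ and $C$, the survivors form a closed subset of the compact set $\{z:\|z\|_\infty\le C\}$. The sections are thus $\sigma$-compact, and (F4) provides a Borel choice in Step 4.

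Next we show that the true signal survives. The sum $\sum_{n=1}^N\chi^j(S^n\xi)$ depends on at most $N+2j$ independent coordinates. Changing one of them changes the sum by at most $2(2j+1)$. Apply McDiarmid's (1989) inequality to the real and imaginary parts. The inequality in (5) fails for $w=\xi$ and a given pair $(N,j)$ with probability at most

$$4\exp\left(-\frac{N^{3/2}}{4(N+2j)(2j+1)^2}\right).$$

This is summable over all $N$ and $j\le\log N$. So with probability one, $\xi$ is generic and belongs to $\mathcal K_C$ for all large $C$. This event does not involve $x$. On it, every mean-isolated $x$ survives for $y=x+\xi$, by Lemma 9.

Finally, suppose that on this event some $z\ne x$ also survives. By Lemma 9, $z\in M(x)$. Choose a subsequence of $N$ along which

$$\frac1N\sum_{n=1}^N|x_n-z_n|^2\to\delta>0$$

and the measures $\frac1N\sum_{n=1}^N\delta_{(S^nx,S^nz,S^n\xi)}$ converge weakly. Let $(X,Z,\Xi)$ have the limiting law.

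The process $\Xi$ has law $\gamma$. The process $(X,Z)$ takes values in $M(x)\times M(x)$, so it has zero entropy and is independent of $\Xi$ by (F3). Put $\Xi'=\Xi+X-Z$. Since $y-z$ satisfies (5), we have $\mathbb E\chi_t(\Xi')=\int\chi_t\,d\gamma$ for every rational $t$. By continuity of characteristic functions, $\Xi'$ has law $\gamma$. Hence

$$2=\mathbb E|\Xi'_0|^2=\mathbb E|\Xi_0|^2+\mathbb E|X_0-Z_0|^2=2+\delta,$$

a contradiction. Thus $x$ is the only survivor. ∎

A classical observation explains the reach of this theorem. Let $\mathcal X$ be any linear space of bounded signals such that $M(x)$ is minimal and contained in $\mathcal X$ for each $x\in\mathcal X$. For distinct $z,z'\in M(x)$, the minimal set $M(z-z')$ cannot contain $0$, so the shift on $M(x)$ is distal. Hence $\mathcal X\subset\mathcal D$, and every such space admits recovery.

## 6 Examples

Algorithm 3 uses the whole observation, and it imposes an explicit rate in (5). We now show that Theorem 7 does not extend to $\mathcal D$, and that limiting averages cannot replace the rate. Both constructions use the following consequence of (F1).

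$(\ast)$ *If $a$ is a real sequence whose increments $(a_{n+1}-a_n)_n$ are a uniformly convergent sum of distal signals, then $(e^{i\pi a_n})_n\in\mathcal D$.*

Let $\Lambda_k(n)=\max(0,1-2^{-k}|n|)$. This tent is supported on fewer than $2^{k+1}$ integers, and its increments are at most $2^{-k}$ in absolute value.

**Proposition 11.** $\mathcal D$ is not uniformly estimable.

*Proof.* Let $N_k=2^{100\cdot2^k}$. Choose independent $\theta_k$, with $\theta_k$ uniform among the multiples of $2^{k+1}$ in $[N_k/4,N_k/2]$. The number $J_k$ of choices satisfies $\log J_k\ge60\cdot2^k$. Put

$$a_n=\sum_{k\ge1}\sum_{j\in\mathbb Z}\Lambda_k(n-\theta_k-jN_k),\qquad x_n=e^{i\pi a_n}.$$

The sum is finite for each $n$. Its $k$-th term is periodic with increments at most $2^{-k}$, so $x\in\mathcal D$ by $(\ast)$.

On $I_{N_k}$, the terms of index larger than $k$ vanish, and the $k$-th term consists of two tents. Condition on $\theta_1,\dots,\theta_{k-1}$. Two different values of $\theta_k$ give signals at distance $2$ in $\|\cdot\|_{N_k}$. These signals differ in at most $8\cdot2^k$ coordinates of the window. The Kullback–Leibler divergence between the two observations on the window is therefore at most $16\cdot2^k$.

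An estimate with error less than $1$ identifies $\theta_k$. By Fano's inequality, every estimator satisfies

$$\mathbb P\big(\|\hat x^{N_k}-x\|_{N_k}\ge1\big)\ge1-\frac{16\cdot2^k+\log2}{\log J_k}\ge\frac12 .$$

If $\mathcal D$ were uniformly estimable, the left side would tend to zero by dominated convergence over $(\theta_k)$. ∎

Limiting correlations with polynomial phases, autocorrelations and limiting empirical laws are unchanged when $y$ is altered by a bounded sequence supported on a set of density zero. The next theorem rules out every Borel decoder that depends only on statistics of this kind.

**Theorem 12.** There is no Borel map $T$ such that $T(x+v+\xi)=x$ almost surely for each $x\in\mathcal D$ and each bounded $v$ supported on a set of density zero.

*Proof.* Call a set $B\subset\{0,1\}^{\mathbb N}$ *hidden* if there are maps $x,u:\{0,1\}^{\mathbb N}\to[0,1]^{\mathbb Z}$ such that $u$ is continuous and, for every $\omega$:

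- $x(\omega)\in\mathcal D$;
- $x(\omega)_0=\mathbf 1_B(\omega)$;
- $x(\omega)$ and $u(\omega)$ differ on a set of density zero.

We claim that every Borel set is hidden. Clopen sets are hidden by constant signals. By the monotone class theorem, it suffices to show that $B$ is hidden whenever $\mathbf 1_{B_k}\to\mathbf 1_B$ pointwise and each $B_k$ is hidden, say by $(x^k,u^k)$.

Set $x^0=u^0=0$ and $d^k=x^k-x^{k-1}$. Let $\tilde d^k$ be $u^k-u^{k-1}$ with its zeroth coordinate replaced by $0$. With $m_k=4^{k+1}$, define

$$(L_kf)_n=\sum_{j\in\mathbb Z}f_{jm_k}\Lambda_k(n-jm_k),\qquad a=\sum_{k\ge1}L_kd^k,\qquad b=\sum_{k\ge1}L_k\tilde d^k.$$

Put $x_n=\sin^2(\pi a_n/2)$ and $u_n=\sin^2(\pi b_n/2)$. We verify that $(x,u)$ hides $B$.

For fixed $n$, the tents with $j\neq0$ miss $n$ once $k$ is large, and $\tilde d^k_0=0$. So $b_n$ is a fixed finite sum of continuous functions of $\omega$, and $u$ is continuous.

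Now fix $\omega$, and choose $K$ such that $d^k_0=0$ for all $k>K$. Then the sum defining $a_n$ is finite for each $n$, and $a_0=\sum_kd_0^k=\mathbf 1_B(\omega)$. Hence $x_0=\mathbf 1_B(\omega)$.

The signal $L_kd^k$ is a finite linear combination of shifts of $d^k\mathbf 1_{m_k\mathbb Z}$, so it is distal. Its tents are disjoint, so its increments are at most $2^{-k}$. By $(\ast)$ and (F1), $x\in\mathcal D$.

To compare $x$ and $u$, take any $J\ge K$. For each $k\le J$, the signals $L_kd^k$ and $L_k\tilde d^k$ differ on a set of density zero. For $k>J$, both are supported on the tents with $j\ne0$. At most $4N/m_k$ of these tents meet $I_N$, and together they cover at most $2N\cdot2^{-k}$ points. Thus $\{n:a_n\ne b_n\}$ has upper density at most $\sum_{k>J}2^{-k}=2^{-J}$. Letting $J\to\infty$ proves the claim.

Suppose now that $T$ exists. The set

$$A=\{z\in\Sigma:T(z+\xi)_0=1\text{ almost surely}\}$$

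is Borel, because the probability in its definition is a Borel function of $z$. If $(x,u)$ hides $B$, then $T(u(\omega)+\xi)=x(\omega)$ almost surely for every $\omega$, so $B=u^{-1}(A)$.

Every Borel subset of $\{0,1\}^{\mathbb N}$ is therefore a continuous preimage of the one Borel set $A$. All these sets then lie in a single countable level of the Borel hierarchy. This is impossible, since the hierarchy does not collapse (Kechris, 1995, Theorem 22.4). ∎

## 7 Recovery is Closed under Countable Unions

Devale, Devulapalli and Hanneke (2025) combine countably many estimators by comparing their outputs on held-out data. Splitting a Gaussian observation into independent copies would increase the noise. We cannot afford this, because some spaces admit recovery at one noise level and at no larger one (Lev, Peled and Peres, 2015, Section 7). Instead we use the zero–one law to make the candidates deterministic, so that no validation sample is needed.

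Let $T:\Sigma\to\Sigma$ be Borel. Replace the coordinates of $y$ in $I_m$ by fresh standard Gaussians, apply $T$, and consider the law of the result. Put $T^m(y)=z$ if this law is the point mass at $z$, and $T^m(y)=\bot$ if it is not a point mass. The law is a Borel function of $y$, so $T^m$ is Borel. Let $T^\infty(y)$ be the eventual value of $T^m(y)$ if this sequence is eventually constant, and $\bot$ otherwise.

> **Algorithm 4: Union decoder $(y,\mathcal X,(T_1,T_2,\dots))$**
>
> 1. Take as candidates those values $T_k^\infty(y)$ that belong to $\mathcal X$.
> 2. For distinct candidates, say that $z$ *beats* $z'$ if
> $$\lim_{N\to\infty}\frac{\operatorname{Re}\sum_{n\in I_N}(y_n-z_n)\overline{(z'_n-z_n)}}{\sum_{n\in I_N}|z'_n-z_n|^2}=0 .$$
> 3. Return the first candidate that beats every candidate different from it, or $0$ if there is none.

**Theorem 13.** Let $\mathcal X=\bigcup_k\mathcal X_k$ be a Borel set, and suppose each $\mathcal X_k$ admits recovery. Then $\mathcal X$ admits recovery if and only if it satisfies (2).

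*Proof.* Condition (2) is necessary, because signals at finite $\ell_2$ distance give observations with equivalent laws. Assume (2), and let $T_k$ recover $\mathcal X_k$. Since $\mathcal X$ is Borel, Algorithm 4 defines a Borel map.

Fix $x\in\mathcal X$. Each $T_k^\infty(x+\xi)$ is measurable with respect to the tail $\sigma$-field of $\xi$. By Kolmogorov's zero–one law, the whole list of candidates is almost surely equal to a deterministic list.

If $x\in\mathcal X_k$, then $T_k^m(x+\xi)=x$ almost surely for every $m$. This follows from Fubini's theorem and the equivalence of finite-dimensional Gaussian shifts. So $x$ is on the list.

Let $z\ne x$ be on the list, and put $V_N=\sum_{n\in I_N}|z_n-x_n|^2$. By (2), $V_N\to\infty$. The sums $\operatorname{Re}\sum_{n\in I_N}\xi_n\overline{(z_n-x_n)}$ have the joint law of a Brownian motion at the times $V_N$, so they are $o(V_N)$ almost surely. The ratio in Step 2 therefore tends to $0$ for the pair $(x,z)$ and to $1$ for the pair $(z,x)$.

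The list is countable. Hence, almost surely, $x$ beats every other candidate and none of them beats $x$. The algorithm returns $x$. ∎

The Borel assumption cannot be dropped. Take a non-Borel set $E\subset[0,1]$. Let $\mathcal X_1$ consist of the constant signals $c\in E$, and let $\mathcal X_2$ consist of the signals $c+\mathbf 1_{\{0\}}$ with $c\in[0,1]\setminus E$. Both spaces admit recovery, and their union satisfies (2). A Borel decoder $T$ for the union would make $E=\{c\in[0,1]:T(c+\xi)=c\text{ almost surely}\}$ a Borel set.

## 8 Conclusion

Polynomial phase signals admit recovery, which answers the question of Lev, Peled and Peres. They can also be estimated uniformly over a growing window, because recurrence turns one witness coordinate into a large witness set. Exact recovery extends to all distal signals, although uniform estimation and decoding by limiting averages both fail there. The zero–one law allows countably many decoders to be combined with no loss in the noise level.

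## 9 Extensions and open problems

- Theorem 7 uses the noise only through $\eta_N\to0$. The same estimator therefore works for independent centered noise with any common sub-Gaussian bound, known or not.
- Theorem 10 uses zero entropy. Does the space of point-distal signals admit recovery? These are the bounded $x$ that are proximal to no other point of $M(x)$, and their orbit closures can have positive entropy.
- Theorem 7 and Proposition 11 place a boundary between $\mathcal P$ and $\mathcal D$. Which closed shift-invariant subalgebras of $\mathcal D$ are uniformly estimable?

## References

J. Auslander. *Minimal Flows and Their Extensions*. North-Holland, 1988.

L. Auslander, L. Green and F. Hahn. *Flows on Homogeneous Spaces*. Princeton University Press, 1963.

F. Beleznay and M. Foreman. The collection of distal flows is not Borel. *American Journal of Mathematics*, 117, 1995.

P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 2001.

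T. Devale, P. Devulapalli and S. Hanneke. Uniform convergence beyond Glivenko–Cantelli. arXiv preprint, October 2025.

H. Furstenberg. Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation. *Mathematical Systems Theory*, 1, 1967.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

A. W. Knapp. Distal functions on groups. *Transactions of the American Mathematical Society*, 128, 1967.

S. P. Lalley. Beneath the noise, chaos. *Annals of Statistics*, 27, 1999.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

N. Lev, R. Peled and Y. Peres. Separating signal from noise. *Proceedings of the London Mathematical Society*, 110, 2015. arXiv:1312.6843.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.

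D. Ornstein and B. Weiss. Mean distality and tightness. *Proceedings of the Steklov Institute of Mathematics*, 244, 2004.

W. Parry. Zero entropy of distal and related transformations. In *Topological Dynamics*. Benjamin, 1968.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.
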